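# The Mordukhovich and the Rubinov Subdifferential in Any Dimension: Equality up to Closure and a Face Criterion for Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Baier, Farkhi and Roshchina proved that, for a difference of sublinear (DS) functions of two variables, the Mordukhovich symmetric subdifferential at zero equals the Rubinov subdifferential. We determine what becomes of this theorem in $\mathbb R^n$. For every directed subdifferentiable function, the Mordukhovich symmetric subdifferential of the directional derivative at zero is the closure of the Rubinov subdifferential. For a fixed sublinear function $h$, the closure can be omitted for all DS functions $g-h$ if and only if $\partial h(0)$ has no face of dimension $d$ with $1\le d\le n-2$. This condition is void in the plane. A similar criterion holds for differences of convex (DC) functions.

For DS functions, the points added by the closure form a set of finite $(n-1)$-dimensional measure. In the semialgebraic case this set has dimension at most $n-2$. Both dimensions are attained for every $n\ge3$. In $\mathbb R^3$ the equality for a DS function is exact after almost every rotation of one of its two terms, whereas for $n\ge4$ it can fail for every rotation.

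**2020 Mathematics Subject Classification.** Primary 49J52; Secondary 26B25, 52A20, 90C26

**Key words:** Mordukhovich subdifferential, Rubinov subdifferential, directed sets, DC functions, faces of convex sets

## 1 Introduction

The Mordukhovich subdifferential gives sharp optimality conditions for non-convex problems [13]. It is defined by an outer limit, and its sum rule is in general only an inclusion, so it is hard to evaluate exactly. The directed subdifferential [3] takes values in the Banach space of directed sets [1, 2] and depends linearly on the function. Its visualization is a subset of $\mathbb R^n$ called the Rubinov subdifferential. An identity between the two subdifferentials therefore allows the first to be computed by the exact calculus of the second.

Baier, Farkhi and Roshchina found such an identity in the plane [4, Theorem 3.14]. If $f=g-h$ with sublinear $g,h:\mathbb R^2\to\mathbb R$, then

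$$\partial_M^0f(0)=\partial_Rf(0),\tag{1}$$

where $\partial_M^0$ is the Mordukhovich symmetric subdifferential and $\partial_R$ the Rubinov subdifferential. They also identified the parts of $\partial_Rf(0)$ that form the Mordukhovich subdifferential and superdifferential, and left higher dimensions for future research.

The directed subdifferential was later extended to quasidifferentiable functions, and compared with other subdifferentials, in [5]. The larger class of directed subdifferentiable functions was studied in [6, 7]. For locally Lipschitz functions, Khan [12] showed that this class agrees with Nesterov's lexicographically smooth functions [14], and that the Rubinov subdifferential lies between the lexicographic subdifferential and its closed convex hull. Related formulas for outer limits of subdifferentials of min-max type functions, with a closure that disappears in the polyhedral case, are given in [9]. We know of no earlier work that decides whether (1) holds for $n\ge3$.

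In Theorem 3.3 we show that (1) and its one-sided versions hold up to closure in every dimension, for the directional derivative of any directed subdifferentiable function. The proof is short once the visualization has been expressed by iterated directional derivatives. The rest of the paper concerns the closure.

The main result is Theorem 3.9. For a given sublinear $h$, equality (1) holds for all sublinear $g$ exactly when $\partial h(0)$ has no face of dimension $d$ with $1\le d\le n-2$. For $n=2$ there are no such $d$, and we recover the theorem of [4]. For $n\ge3$, every face of such a dimension produces a counterexample. Theorem 3.10 is the corresponding criterion without positive homogeneity. Unlike [4, Theorem 3.17], it concerns the Mordukhovich subdifferential of the DC function itself rather than that of its directional derivative.

Theorem 3.11 bounds the size of the set added by the closure, for DS and for definable directional derivatives. Theorem 3.12 shows that in $\mathbb R^3$ equality (1) holds for almost every relative rotation of $g$ and $h$. The measure estimates that we use go back to Ewald, Larman and Rogers [10], Pavlica and Zajíček [15], and Fu, Pokorný and Rataj [11].

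Section 2 collects definitions and standard facts, and Sect. 3 contains the theorems. The examples in Sect. 4 show that the dimensions in Theorems 3.11 and 3.12 are optimal. Section 5 gives a short summary.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $\mathcal S_{n-1}$ for the unit sphere, $e^1,\dots,e^n$ for the standard basis and $\mathcal H^k$ for Hausdorff measure. For $A,B\subset\mathbb R^n$ we put

$$\ominus A=\{-a\mid a\in A\},\qquad A-B=A+(\ominus B),\qquad A\overset{*}{-}B=\{v\mid v+B\subset A\}.$$

Two sets are *nested* if one contains the other.

Let $K$ be nonempty, convex and compact. Its support function is $\sigma_K$, and $K^l=\{z\in K\mid\langle l,z\rangle=\sigma_K(l)\}$ is its supporting face in direction $l$. All convex functions below are finite on $\mathbb R^n$. For a convex function $g$ one has $g'(x;\cdot)=\sigma_{\partial g(x)}$, and $\partial\sigma_K(l)=K^l$ [16, Sect. 23].

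A *face* of $K$ is a convex subset $F\subset K$ that contains every segment of $K$ whose relative interior meets $F$. In particular, $K$ is a face of itself. A *frame* is an orthonormal sequence $\lambda=(l_1,\dots,l_k)$ of length $|\lambda|=k\ge0$. We set

$$K^\emptyset=K,\qquad K^{(\lambda,l)}=(K^\lambda)^l.$$

Thus $K^\lambda$ is the face on which $(\langle l_1,\cdot\rangle,\dots,\langle l_k,\cdot\rangle)$ is lexicographically maximal.

**Lemma 2.1.** *Let $k\ge1$. The set $K^\lambda$ is a singleton for all frames of length $k$ if and only if $K$ has no face of dimension $d$ with $1\le d\le n-k$.*

*Proof.* One implication follows from $\dim K^\lambda\le n-|\lambda|$. For the other, let $F$ be a face with $1\le\dim F\le n-k$, and let $z$ be a relative interior point of $F$.

Suppose that $F\subset K^\mu$ with $|\mu|<k$. Then $z$ is not interior to $K^\mu$ within the flat $z+\mu^\perp$, since otherwise $F=K^\mu$ would have dimension $n-|\mu|>n-k$. Hence $z\in K^{(\mu,l)}$ for some unit vector $l\perp\mu$, and so $F\subset K^{(\mu,l)}$. Starting from the empty frame, we reach a frame $\lambda$ of length $k$ with $F\subset K^\lambda$. $\square$

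For a function $f$ that is Lipschitz near $x$ and for $\varepsilon\ge0$, let

$$\partial_{F,\varepsilon}f(x)=\Big\{v\ \Big|\ \liminf_{y\to x}\frac{f(y)-f(x)-\langle v,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.$$

The *Fréchet subdifferential* is $\partial_F=\partial_{F,0}$. The *Mordukhovich subdifferential* is given by either of the following Painlevé–Kuratowski outer limits [13, Theorem 1.89]:

$$\partial_Mf(x)=\operatorname*{Lim\,sup}_{y\to x}\partial_Ff(y)=\operatorname*{Lim\,sup}_{y\to x,\ \varepsilon\downarrow0}\partial_{F,\varepsilon}f(y).\tag{2}$$

The *superdifferential* is $\partial_M^+f(x)=\ominus\partial_M(-f)(x)$, and the *symmetric subdifferential* is $\partial_M^0f(x)=\partial_Mf(x)\cup\partial_M^+f(x)$.

If $f$ is also directionally differentiable at $x$, then $\partial_Ff(x)=\{v\mid\langle v,\cdot\rangle\le f'(x;\cdot)\}$. For convex $g,h$ this gives

$$\partial_F(g-h)(x)=\partial g(x)\overset{*}{-}\partial h(x)\subset\partial g(x)-\partial h(x).\tag{3}$$

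If $\varphi$ is Lipschitz and positively homogeneous, then $\partial_F\varphi$ is constant on open rays from the origin. By compactness of the sphere,

$$\partial_M\varphi(0)=\operatorname{cl}\bigcup_{y\in\mathbb R^n}\partial_F\varphi(y)=\partial_F\varphi(0)\cup\bigcup_{l\in\mathcal S_{n-1}}\partial_M\varphi(l).\tag{4}$$

We next recall the directed subdifferential from [6]. For each $l\in\mathcal S_{n-1}$ fix a linear isometry $\Pi_l^\top:\mathbb R^{n-1}\to l^\perp$. A function $f:\mathbb R^n\to\mathbb R$ is *directed subdifferentiable at $x$ with bound $\gamma$* if the following conditions hold:

- $f'(x;\cdot)$ exists, is continuous, and satisfies $|f'(x;l)|\le\gamma$ on $\mathcal S_{n-1}$;
- each function $f^{[l]}(y)=f'(x;l+\Pi_l^\top y)$ is directed subdifferentiable at $0\in\mathbb R^{n-1}$ with bound $\gamma$.

In dimension zero no condition is imposed. The *directed subdifferential* is the recursively defined directed set

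$$\vec\partial f(x)=\big(\vec\partial f^{[l]}(0),\,f'(x;l)\big)_{l\in\mathcal S_{n-1}}.$$

This covers the case $f'(x;\cdot)=\sigma_K-\sigma_L$ of DC and quasidifferentiable functions. There $\vec\partial f(x)$ is the difference of the embedded sets $K$ and $L$, as in [3, 4]; see [6, Sect. 4.2].

For a directed set $\vec A=(\vec A_{n-1}(l),a_n(l))_{l\in\mathcal S_{n-1}}$, the positive and the negative part are

$$P_n(\vec A)=\{v\mid\langle v,l\rangle\le a_n(l)\ \forall l\},\qquad N_n(\vec A)=\{v\mid\langle v,l\rangle\ge a_n(l)\ \forall l\}.$$

With the reprojection $Q_{n,l}(y)=\Pi_l^\top y+a_n(l)l$, the *visualization* [2] is given by $V_1=P_1\cup N_1$ and

$$V_n(\vec A)=P_n(\vec A)\cup N_n(\vec A)\cup\bigcup_{l\in\mathcal S_{n-1}}Q_{n,l}V_{n-1}(\vec A_{n-1}(l)).\tag{5}$$

We split this recursion in two. Put $V_0^-=V_0^+=\{0\}$ and

$$V_n^-(\vec A)=P_n(\vec A)\cup\bigcup_lQ_{n,l}V_{n-1}^-(\vec A_{n-1}(l)),\qquad V_n^+(\vec A)=N_n(\vec A)\cup\bigcup_lQ_{n,l}V_{n-1}^+(\vec A_{n-1}(l)).\tag{6}$$

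Then $V_1^-=P_1\cup\operatorname{bd}N_1$ and $V_1^+=N_1\cup\operatorname{bd}P_1$. Hence $V_n=V_n^-\cup V_n^+$, and $V_2^-$, $V_2^+$ are the sets in [4, (45) and (60)].

The *Rubinov subdifferential* is $\partial_Rf(x)=V_n(\vec\partial f(x))$. Its *lower and upper parts* are $\partial_R^\mp f(x)=V_n^\mp(\vec\partial f(x))$. They satisfy $\partial_R^+f(x)=\ominus\partial_R^-(-f)(x)$.

## 3 The Mordukhovich and the Rubinov Subdifferential in $\mathbb R^n$

We begin by resolving the recursion (6). For a positively homogeneous $\varphi$ we use the iterated directional derivatives of lexicographic differentiation [14]:

$$\varphi_\emptyset=\varphi,\qquad\varphi_{(\lambda,l)}=(\varphi_\lambda)'(l;\cdot).$$

Their connection with directed subdifferentials was observed in [12].

**Lemma 3.1.** *Let $f$ be directed subdifferentiable at $x$, and let $\varphi=f'(x;\cdot)$. For every frame $\lambda$, the function $\varphi_\lambda$ is well defined, Lipschitz and everywhere directionally differentiable. Moreover,*

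$$\partial_R^-f(x)=\bigcup_\lambda\partial_F\varphi_\lambda(0).\tag{7}$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix $l\in\mathcal S_{n-1}$ and put $\chi=(f^{[l]})'(0;\cdot)$. For small $t>0$, homogeneity gives

$$\varphi\big(l+t(\alpha l+\Pi_l^\top y)\big)=(1+t\alpha)\,f^{[l]}\Big(\frac{ty}{1+t\alpha}\Big).$$

Therefore

$$\varphi'(l;\alpha l+\Pi_l^\top y)=\alpha\varphi(l)+\chi(y).\tag{8}$$

It follows that $\varphi'(z;d)$ exists and $|\varphi'(z;d)|\le\sqrt2\,\gamma\|d\|$ for all $z,d$. Since $\varphi$ is continuous, the mean value inequality for right derivatives shows that it is Lipschitz.

The frames starting with $l$ are $\lambda=(l,\Pi_l^\top\mu)$, where $\mu$ is a frame in $\mathbb R^{n-1}$. By the induction hypothesis we may differentiate (8) repeatedly, which yields

$$\varphi_\lambda(\alpha l+\Pi_l^\top y)=\alpha\varphi(l)+\chi_\mu(y).$$

Thus $\varphi_\lambda$ has the stated properties, and $\partial_F\varphi_\lambda(0)=Q_{n,l}\,\partial_F\chi_\mu(0)$. As $\partial_F\varphi(0)=P_n(\vec\partial f(x))$, formula (7) follows from (6) and the induction hypothesis. $\square$

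If $f'(x;\cdot)=\sigma_K-\sigma_L$, then $\varphi_\lambda=\sigma_{K^\lambda}-\sigma_{L^\lambda}$. Applying (7) to $f$ and $-f$, we obtain

$$\partial_R^-f(x)=\bigcup_\lambda\big(K^\lambda\overset{*}{-}L^\lambda\big),\qquad\partial_Rf(x)=\{v\mid K^\lambda\text{ and }v+L^\lambda\text{ are nested for some frame }\lambda\}.\tag{9}$$

The next lemma is the functional form of a known property of normals to tangent cones [17, Proposition 6.27]. We include its short proof.

**Lemma 3.2.** *Let $\varphi$ be Lipschitz near $y$ and directionally differentiable at $y$. Then $\partial_M[\varphi'(y;\cdot)](0)\subset\partial_M\varphi(y)$.*

*Proof.* Put $\chi=\varphi'(y;\cdot)$. By (4) and the closedness of $\partial_M\varphi(y)$, it suffices to consider $v\in\partial_F\chi(d)$ for some $d$. Given $\varepsilon>0$, the function

$$z\mapsto\chi(z)-\langle v,z\rangle+\varepsilon\|z-d\|$$

has $d$ as its only minimizer on some closed ball around $d$. The equi-Lipschitz functions $\chi_t(z)=(\varphi(y+tz)-\varphi(y))/t$ converge to $\chi$ uniformly on this ball as $t\downarrow0$. If $\chi$ is replaced by $\chi_t$, the corresponding minimizers $z_t$ therefore tend to $d$. For small $t$ they are interior to the ball, so $v\in\partial_{F,\varepsilon}\varphi(y+tz_t)$. Now apply (2). $\square$

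This gives the first theorem, which needs no DC structure.

**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be directed subdifferentiable at $x$, and let $\varphi=f'(x;\cdot)$. Then*

$$\partial_M\varphi(0)=\operatorname{cl}\partial_R^-f(x),\qquad\partial_M^+\varphi(0)=\operatorname{cl}\partial_R^+f(x),\qquad\partial_M^0\varphi(0)=\operatorname{cl}\partial_Rf(x).\tag{10}$$

*If $f$ is also Lipschitz near $x$, then $\partial_R^-f(x)\subset\partial_Mf(x)$ and $\partial_Rf(x)\subset\partial_M^0f(x)$.*

*Proof.* For every frame $(\lambda,l)$, Lemma 3.2 and (4) give

$$\partial_M\varphi_{(\lambda,l)}(0)\subset\partial_M\varphi_\lambda(l)\subset\partial_M\varphi_\lambda(0).$$

By induction, every set in the union (7) lies in the closed set $\partial_M\varphi(0)$. Conversely, $\partial_F\varphi(l)=\partial_F\varphi_{(l)}(0)$ for unit vectors $l$. By (4), the frames of length at most one already contribute a dense subset of $\partial_M\varphi(0)$.

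This proves the first equality. The second follows by passing to $-f$, and the third by taking unions. The last assertion follows from Lemma 3.2 applied to $\pm f$. $\square$

For a DS function and $x=0$ we have $\varphi=f$, so $\partial_M^0f(0)=\operatorname{cl}\partial_Rf(0)$. If $K$ and $L$ are polytopes, there are only finitely many pairs $(K^\lambda,L^\lambda)$, and the closures in (10) can be omitted. In general, the following lemma locates the points that the Rubinov subdifferential may miss.

**Lemma 3.4.** *Let $f=g-h$ with $g,h$ convex, $K=\partial g(x)$ and $L=\partial h(x)$. Then*

$$\partial_Mf(x)\subset\partial_R^-f(x)\cup\bigcup_{|\lambda|=k}(K^\lambda-L^\lambda)\tag{11}$$

*holds with $k=1$. If $g,h$ are sublinear and $x=0$, it also holds with $k=2$.*

*Proof.* Let $y_j\to x$ and $v_j\to v$ with $v_j\in\partial_Ff(y_j)$. If $y_j=x$ infinitely often, then $v\in K\overset{*}{-}L$. Otherwise use (3) to write $v_j=a_j-b_j$ with $a_j\in\partial g(y_j)$ and $b_j\in\partial h(y_j)$. Along a subsequence,

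$$a_j\to a\in K,\qquad b_j\to b\in L,\qquad\frac{y_j-x}{\|y_j-x\|}\to e.$$

Monotonicity gives $\langle a_j-z,y_j-x\rangle\ge0$ for all $z\in K$, so $a\in K^e$. Likewise $b\in L^e$. This proves (11) for $k=1$.

In the sublinear case, (4) allows us to assume that $v\in\partial_Mf(l)$ for a unit vector $l$. By homogeneity, the corresponding points $y_j\to l$ can be rescaled so that $y_j-l\perp l$. Apply the preceding argument at the point $l$. It shows that either $v\in K^l\overset{*}{-}L^l\subset\partial_R^-f(0)$, or $v\in K^{(l,e)}-L^{(l,e)}$ for a unit vector $e\perp l$. $\square$

**Proposition 3.5.** *In the notation of Lemma 3.4, let $k=1$, or let $k=2$ with $g,h$ sublinear and $x=0$.*

(i) *If $L^\lambda$ is a singleton for every frame of length $k$, then $\partial_Mf(x)=\partial_R^-f(x)$.*

(ii) *If for every frame of length $k$ at least one of $K^\lambda$, $L^\lambda$ is a singleton, then $\partial_M^0f(x)=\partial_Rf(x)$.*

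*Proof.* The inclusions "$\supset$" are contained in Theorem 3.3. Let $v\in K^\lambda-L^\lambda$. If $L^\lambda$ is a singleton, then $v+L^\lambda\subset K^\lambda$. If $K^\lambda$ is a singleton, then $K^\lambda\subset v+L^\lambda$. Now (i) follows from (9) and (11). For (ii), apply (11) to both $f$ and $-f$. $\square$

We turn to necessity. The first step produces a failure of equality at a single point. We construct two convex functions and show that at least one of them has the required property.

**Lemma 3.6.** *Let $h$ be convex and $A=\partial h(x)$. Suppose that $A^e$ is not a singleton for some unit vector $e$. Then there is a convex function $g_0$ such that $\partial g_0(x)=A$ and $\partial_M(g_0-h)(x)$ contains a nonzero vector. If $h$ is sublinear, $\|x\|=1$ and $e\perp x$, then $g_0$ can be chosen sublinear.*

*Proof.* Choose distinct $a,b\in A^e$. Put $q(y)=\|y-x\|^2$ in the general case and $q(y)=\|y\|-\langle x,y\rangle$ in the sublinear case. In both cases $q$ is convex, is smooth near $x$, and satisfies $q(x)=0$, $\nabla q(x)=0$ and $q(x+te)>0$ for $t>0$. Define

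$$g_1(y)=h(x)+\sigma_A(y-x),\qquad g_2(y)=\max\{g_1(y),\ h(x)+\langle a,y-x\rangle+q(y)\}.$$

Both functions are convex and have subdifferential $A$ at $x$. In the sublinear case $\langle z,x\rangle=h(x)$ for all $z\in A$, so both are sublinear.

Near $y_t=x+te$, with $t>0$, only the second term of $g_2$ is active. Also $\partial g_1(y_t)=A^e$. Therefore

$$b-a-\nabla q(y_t)\in\partial_F(g_1-g_2)(y_t),\tag{12}$$

and these vectors tend to $b-a\ne0$ as $t\downarrow0$.

Suppose that $\partial_M(g_i-h)(x)\subset\{0\}$ for both $i=1,2$. The gradients of $g_i-h$, where they exist, are locally bounded Fréchet subgradients. They must therefore tend to zero as the base point tends to $x$. By Rademacher's theorem, the Lipschitz constant of $g_i-h$ on $x+r\mathbb B$ tends to zero with $r$. The same is then true of $g_1-g_2$, which contradicts (12). $\square$

In the sublinear case this is not yet a counterexample to (1), because a vector missed by all frames starting with $x$ may be supplied by another frame. To exclude this we need to know that the set

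$$Z(K,L)=\{(l,w)\mid l\in\mathcal S_{n-1},\ w\in K^l-L^l\}$$

is small. Its $(n-1)$-dimensional Minkowski content is known to be finite [11, Lemma 3.5], by a refinement of [10, 15]. We prove the form that we need by the cap covering method of those papers.

Below, $S$ denotes surface area, extended by continuity to all convex compact sets. The symbol $c_n$ stands for positive constants depending only on $n$.

**Lemma 3.7.** *For $n\ge2$ and nonempty convex compact $K,L\subset\mathbb R^n$,*

$$\mathcal H^{n-1}(Z(K,L))\le c_nS(K+L+\mathbb B).$$

*Proof.* Fix $r\in(0,1]$ and put $t=r^2$, $\kappa=2(n+1)$ and $H=K+L+\mathbb B$. For a convex compact set $X$, define the cap

$$C_X(l,s)=\{z\in X\mid\langle l,z\rangle\ge\sigma_X(l)-s\}.$$

If $X$ has interior points and centroid $z$, Minkowski's classical inclusion states that $z-X\subset n(X-z)$. It implies that $\operatorname{vol}(X-X)\le(n+1)^n\operatorname{vol}X$. It also implies that every affine function $\alpha\ge0$ on $X$ satisfies

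$$\max_X\alpha\le(n+1)\alpha(z)\le\kappa\,\alpha(w)\qquad\text{for all }w\in\tfrac12(z+X).\tag{13}$$

Let $E_l$ be the cap $C_H(l,t)$ shrunk by the factor $\frac12$ about its centroid. These subsets of $H$ have volumes bounded away from zero, so there is a finite maximal disjoint family $E_{l_1},\dots,E_{l_m}$. It lies in the set of points of $H$ within distance $t$ of the boundary, and this set has volume at most $tS(H)$. Hence

$$\sum_i\operatorname{vol}C_H(l_i,t)\le2^ntS(H).\tag{14}$$

Let $l\in\mathcal S_{n-1}$, $a\in K^l$ and $b\in L^l$. Choose $i$ such that $E_l$ meets $E_{l_i}$. Apply (13) to $X=C_H(l,t)$ and $\alpha=\sigma_H(l_i)-\langle l_i,\cdot\rangle$, with $w\in E_l\cap E_{l_i}$. Since $a+b+l\in X$ and $\alpha(w)\le t$, we obtain

$$\big(\sigma_K(l_i)-\langle l_i,a\rangle\big)+\big(\sigma_L(l_i)-\langle l_i,b\rangle\big)+\big(1-\langle l_i,l\rangle\big)\le\kappa t.$$

All three terms are nonnegative. Consequently,

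$$Z(K,L)\subset\bigcup_i\big(l_i+\sqrt{2\kappa}\,r\,\mathbb B\big)\times W_i,\qquad W_i=C_K(l_i,\kappa t)-C_L(l_i,\kappa t).\tag{15}$$

The cap $D_i=C_{\mathbb B}(l_i,t)$ has diameter at most $2\sqrt2\,r$ and volume at least $r^{n+1}/c_n$. The cap $X_i=C_H(l_i,(2\kappa+1)t)$ contains $C_K(l_i,\kappa t)+C_L(l_i,\kappa t)+D_i$, so $W_i+D_i$ lies in a translate of $X_i-X_i$. Shrinking $X_i$ by the factor $1/(2\kappa+1)$ about a point of $H^{l_i}$ maps it into $C_H(l_i,t)$. Thus

$$\operatorname{vol}(W_i+D_i)\le c_n\operatorname{vol}C_H(l_i,t).$$

A maximal disjoint family of translates $w+D_i$ with $w\in W_i$ therefore has at most $c_nr^{-n-1}\operatorname{vol}C_H(l_i,t)$ members. The corresponding sets $w+D_i-D_i$ cover $W_i$. By (14) and (15), $Z(K,L)$ is covered by at most $c_nS(H)r^{1-n}$ sets of diameter at most $c_nr$. Let $r\downarrow0$. $\square$

We can now pass from a failure at one direction to a failure at the origin, by adding a suitable smooth term.

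**Lemma 3.8.** *Let $n\ge2$, let $g_0,h$ be sublinear, and let $u\in\mathcal S_{n-1}$. Suppose that $\partial g_0(u)=\partial h(u)$ and $0\ne v_0\in\partial_M(g_0-h)(u)$. Then there is a sublinear function $\psi$, smooth outside the origin, such that $f=g_0+\psi-h$ satisfies*

$$v:=v_0+u\in\partial_Mf(0)\setminus\partial_Rf(0).$$

*Proof.* For $c\in\mathbb R^n$ and $y\ne0$ put

$$\rho(y)=1-\frac{\langle u,y\rangle}{\|y\|},\qquad\psi_c(y)=\|y\|+\rho(y)\langle c,y\rangle,$$

and set $\psi_c(0)=0$. At a unit vector $l$, the Hessian of the norm is the orthogonal projection onto $l^\perp$. The Hessian of the second summand annihilates $l$ by homogeneity, and its norm is $O(\|c\|)$ uniformly in $l$. For small $c$, the function $\psi_c$ is thus convex on all lines missing the origin. By continuity it is sublinear.

On the unit sphere,

$$\nabla\psi_c(l)=l+T(l)c,\qquad T(l)=\rho(l)I+\nabla\rho(l)\,l^\top.$$

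We have $T(u)=0$. Since $\langle\nabla\rho(l),l\rangle=0$, we also have $\det T(l)=\rho(l)^n>0$ for $l\ne u$.

Let $K_0=\partial g_0(0)$ and $L=\partial h(0)$. By Lemma 3.7, the set

$$\{T(l)^{-1}(v-l-w)\mid(l,w)\in Z(K_0,L),\ l\ne u\}$$

is a locally Lipschitz image of an $\mathcal H^n$-null set, so it has Lebesgue measure zero. Choose a small $c$ outside it, and put $\psi=\psi_c$ and $K=\partial(g_0+\psi)(0)$. Since $\nabla\psi(u)=u$, we have $v\in\partial_Mf(u)\subset\partial_Mf(0)$.

By (9), it remains to show that $K^\lambda$ and $v+L^\lambda$ are never nested. Note that $K^l=K_0^l+l+T(l)c$ for every unit vector $l$.

*Case 1: $\lambda$ starts with $l\ne u$.* The choice of $c$ gives $v\notin K^l-L^l$. Hence the two sets are disjoint.

*Case 2: $\lambda$ starts with $u$.* Here $K^\lambda=L^\lambda+u$, so $v+L^\lambda=v_0+K^\lambda$. A nonempty compact set and a nonzero translate of it are not nested.

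*Case 3: $\lambda$ is empty.* Passing to the limit in (3) gives $v_0\in L^u-L^u$, so $v_0\perp u$. Therefore $\sigma_K(u)=\sigma_{v+L}(u)$. If $K$ and $v+L$ were nested, then $K^u$ and $v+L^u$ would be nested as well, contrary to Case 2. $\square$

The main theorem follows. For $n=2$ its first condition always holds, so it contains [4, Theorems 3.13 and 3.14].

**Theorem 3.9.** *For a sublinear function $h:\mathbb R^n\to\mathbb R$ the following are equivalent.*

(i) *The set $\partial h(0)$ has no face of dimension $d$ with $1\le d\le n-2$.*

(ii) *$\partial_M(g-h)(0)=\partial_R^-(g-h)(0)$ for every sublinear $g$.*

(iii) *$\partial_M^0(g-h)(0)=\partial_R(g-h)(0)$ for every sublinear $g$.*

*Proof.* By Lemma 2.1 and Proposition 3.5 with $k=2$, (i) implies (ii) and (iii).

Suppose that (i) fails, and let $L=\partial h(0)$. By Lemma 2.1 there is a frame $(u,e)$ such that $L^{(u,e)}=(\partial h(u))^e$ is not a singleton. Lemma 3.6 at $x=u$ provides a sublinear $g_0$ satisfying the assumptions of Lemma 3.8. For the resulting $g=g_0+\psi$, the set $\partial_M(g-h)(0)$ is not contained in $\partial_R(g-h)(0)$. Hence (ii) and (iii) both fail. $\square$

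Condition (i) holds for strictly convex sets. It also holds for a ball from which finitely many pairwise disjoint closed caps have been cut off, so $h$ may be non-smooth outside the origin. Passing to $-f$ gives the same theorem for fixed $g$ and varying $h$, with $\partial_M^+$ and $\partial_R^+$ in (ii).

Without positive homogeneity, faces of one more dimension have to be excluded.

**Theorem 3.10.** *For a convex function $h:\mathbb R^n\to\mathbb R$ and a point $x$ the following are equivalent.*

(i) *The set $\partial h(x)$ has no face of dimension $d$ with $1\le d\le n-1$.*

(ii) *$\partial_M(g-h)(x)=\partial_R^-(g-h)(x)$ for every convex $g$.*

(iii) *$\partial_M^0(g-h)(x)=\partial_R(g-h)(x)$ for every convex $g$.*

*Proof.* If (i) holds, use Lemma 2.1 and Proposition 3.5 with $k=1$. If (i) fails, take $g_0$ from Lemma 3.6. Since $\partial g_0(x)=\partial h(x)$, formula (9) gives $\partial_R(g_0-h)(x)=\{0\}$. But $\partial_M(g_0-h)(x)$ contains a nonzero vector. $\square$

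Next we estimate how much the closure in (10) can add. Define the *gap*

$$G_f(x)=\partial_M^0[f'(x;\cdot)](0)\setminus\partial_Rf(x).$$

For a DS function, $G_f(0)$ is the difference between the two sides of (1).

**Theorem 3.11.** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be directed subdifferentiable at $x$, and let $\varphi=f'(x;\cdot)$.*

(i) *If $\varphi=\sigma_K-\sigma_L$, then $\mathcal H^{n-1}(G_f(x))\le c_nS(K+L)$.*

(ii) *If $\varphi$ is semialgebraic, or more generally definable in an o-minimal expansion of the real field, then $G_f(x)$ lies in a definable set of dimension at most $n-2$.*

*Proof.* (i) Lemma 3.4, applied to $\pm\varphi$, shows that $G_f(x)\subset W:=\bigcup_{l\in\mathcal S_{n-1}}(K^l-L^l)$. For $s>0$, the set $sW$ is a projection of $Z(sK,sL)$. By Lemma 3.7,

$$\mathcal H^{n-1}(W)\le c_ns^{1-n}S(sK+sL+\mathbb B)=c_nS(K+L+s^{-1}\mathbb B).$$

Let $s\to\infty$.

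(ii) We use three standard facts [8, Chaps. 4, 6 and 7]. Definable families of nonempty sets have definable selections. A definable map on a nonempty open set is $C^1$ on some nonempty open subset. Finally, $\dim(\operatorname{cl}D\setminus D)<\dim D$ for every nonempty definable set $D$.

Let $D=\bigcup_{l\in\mathcal S_{n-1}}\partial_F\varphi(l)$. This set is definable, and (4) and (7) give

$$\partial_M\varphi(0)\setminus\partial_R^-f(x)\subset\operatorname{cl}D\setminus D.$$

The same reasoning applies to $-\varphi$, so it suffices to show that $D$ has empty interior.

Otherwise there is a $C^1$ map $v\mapsto l(v)\in\mathcal S_{n-1}$ on a nonempty open set such that $v\in\partial_F\varphi(l(v))$. By homogeneity, $\varphi(l(v))=\langle v,l(v)\rangle$. As $w\to v$, the definition of a Fréchet subgradient yields

$$\langle w-v,l(w)\rangle=\varphi(l(w))-\varphi(l(v))-\langle v,l(w)-l(v)\rangle\ge-o(\|w-v\|).$$

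Take $w=v-tl(v)$, divide by $t$ and let $t\downarrow0$. This gives $-1\ge0$, a contradiction. $\square$

In three dimensions, a failure of (1) forces the two subdifferentials to have parallel segments in corresponding supporting faces. It is classical that this position is exceptional (cf. [18, Sect. 2.3]), which leads to the last theorem.

**Theorem 3.12.** *Let $g,h:\mathbb R^3\to\mathbb R$ be sublinear. For Haar-almost every $U\in SO(3)$, the function $f(y)=g(U^\top y)-h(y)$ satisfies $\partial_M^0f(0)=\partial_Rf(0)$.*

*Proof.* For a convex compact set $X\subset\mathbb R^3$, let $T_X$ be the set of orthonormal pairs $(d,l)$ such that $X^l$ contains a nondegenerate segment of direction $d$. By [11, Theorem A], $T_X$ has $\sigma$-finite one-dimensional Minkowski content. That is, it is a countable union of sets each of which can be covered by $O(1/r)$ balls of radius $r$. Identify $(d,l)$ with the rotation whose columns are $d$, $l$ and $d\times l$.

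Let $K=\partial g(0)$ and $L=\partial h(0)$, and suppose that the equality fails for $U$. By Proposition 3.5 (ii), there is a frame $(l,l')$ for which neither $(UK)^{(l,l')}$ nor $L^{(l,l')}$ is a singleton. Both sets are then segments of direction $l\times l'$. Hence $UT_K\cap T_L\ne\emptyset$, which means that $U\in T_LT_K^{-1}$.

The set $T_LT_K^{-1}$ is a countable union of sets each covered by $O(r^{-2})$ balls of radius $O(r)$. Since $SO(3)$ has dimension three, it has Haar measure zero. $\square$

## 4 Examples

The first example shows that both dimensions in Theorem 3.11 are attained for every $n\ge3$.

**Example 4.1.** Let $n\ge3$ and $p=e^n$, and let $\Sigma$ be the unit sphere of $p^\perp$. For a nonempty closed set $C$ that is nowhere dense in $\Sigma$, put

$$K=\operatorname{co}(\{p\}\cup\Sigma),\qquad L=\operatorname{co}(\{p\}\cup C),\qquad f=\sigma_K-\sigma_L.$$

We claim that

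$$\{s(c-p)\mid c\in C,\ 0<s\le1\}\subset\partial_Mf(0)\setminus\partial_Rf(0).\tag{16}$$

Fix $v=s(c-p)$ in the left-hand side.

*A. The Mordukhovich subdifferential.* For $\omega\in\Sigma\setminus C$ we have $K^{\omega+p}=\operatorname{co}\{p,\omega\}$ and $L^{\omega+p}=\{p\}$. By (3), $s(\omega-p)\in\partial_Ff(\omega+p)$. Letting $\omega\to c$ and using (4), we obtain $v\in\partial_Mf(0)$.

*B. The Rubinov subdifferential.* Since $L\subset K$, lexicographic maximality gives

$$K^\lambda\cap L\ne\emptyset\quad\Longrightarrow\quad L^\lambda=K^\lambda\cap L.\tag{17}$$

Suppose first that $v+L^\lambda\subset K^\lambda$. Points of $v+C$ have negative last coordinate, so $L^\lambda$ misses $C$, and hence $L^\lambda=\{p\}$. The face $K^\lambda$ contains $v+p=(1-s)p+sc$, and so it contains $c$. Then $c\in L^\lambda$ by (17), a contradiction.

Suppose next that $K^\lambda\subset v+L^\lambda$. As $p-v\notin L$, we have $p\notin K^\lambda$. Thus $K^\lambda$ contains some $\omega\in\Sigma$. The point $\omega-v\in L^\lambda$ has last coordinate $s$, so

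$$\omega-v=sp+(1-s)c'\qquad\text{with }c'\in\operatorname{co}C.$$

Since $L^\lambda$ is a face, $p\in L^\lambda$. Moreover $\omega=sc+(1-s)c'$, and $\|\omega\|=1$ forces $\omega=c$. Now (17) gives $p\in K^\lambda$, again a contradiction. By (9), this proves (16).

*C. The size of the gap.* If $C$ has positive $\mathcal H^{n-2}$-measure, then $\mathcal H^{n-1}(G_f(0))>0$. If $C$ is an equator of $\Sigma$, then $f$ is semialgebraic and $G_f(0)$ has dimension $n-2$.

For $n=3$ and $C=\{e^1\}$ we obtain a simple counterexample to (1):

$$f(x)=\max\Big\{x_3,\sqrt{x_1^2+x_2^2}\Big\}-\max\{x_3,x_1\}.$$

In particular, the set defined by (5) need not be closed, although it is described in passing as compact in [7, Sect. 2].

The second example shows that Theorem 3.12 has no analogue in higher dimensions.

**Example 4.2.** Let $n\ge4$, let $a\ne0$, and put $f=g-h$, where

$$g(x)=|\langle a,x\rangle|,\qquad h(x)=\max\Big\{\|x\|,\ \sqrt{x_1^2+x_2^2}+\tfrac12|x_4|,\ \sqrt{x_3^2+x_4^2}+\tfrac12|x_2|\Big\}.$$

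We show that (1) fails for every $a\ne0$, and hence for every rotation of $g$. Here $K=\operatorname{co}\{-a,a\}$ and $L=\partial h(0)$.

The function $h$ is invariant under the exchange of $(x_1,x_2)$ with $(x_3,x_4)$. We may therefore assume that either $(a_1,a_2)\ne0$ or $a_1=a_2=a_3=a_4=0$. In both cases $a$ is not parallel to $e^4$. In both cases we can also choose, orthogonal to $a$, a unit vector $b\in\operatorname{span}\{e^1,e^2\}$ and a vector $d\in e^3+\operatorname{span}\{e^1,e^2\}$.

For small $t>0$, the function $h$ equals the norm near $y_t=b+td$, and $0\in\partial g(y_t)$. Thus $-y_t/\|y_t\|\in\partial_Ff(y_t)$, and so $-b\in\partial_Mf(0)$.

On the other hand, $h(b)=1$ and $L^b=b+[-\frac12,\frac12]e^4$. Since $a\perp b$ and $a$ is not parallel to $e^4$, it follows that $K\cap(L-b)=\{0\}$. If $K^\lambda$ and $L^\lambda-b$ were nested, the smaller set would be $\{0\}$. Then $0$ would be an extreme point of $K$, or $b$ would be an extreme point of $L$. Neither is the case, so $-b\notin\partial_Rf(0)$.

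The last example shows that, without the assumptions in Theorem 3.11 (i) and (ii), the gap can have positive volume in every dimension $n\ge2$. It uses Volterra's construction of a derivative that is discontinuous on a set of positive measure.

**Example 4.3.** Let $C\subset[0,1]$ be a perfect nowhere dense set of positive length. On each bounded component $(\alpha,\beta)$ of its complement put

$$w(\theta)=\Big(\frac{(\theta-\alpha)(\beta-\theta)}{\beta-\alpha}\Big)^2\sin\frac1{\theta-\alpha},$$

and put $w=0$ elsewhere. Since $|w|\le\operatorname{dist}(\cdot,C)^2$, the function $w$ is differentiable everywhere, with $w=w'=0$ on $C$. Its derivative is bounded, and every number in $[-1,1]$ is a cluster value of $w'(\theta)$ as $\theta\downarrow\alpha$. The left endpoints $\alpha$ are dense in $C$.

With $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta'=(-\sin\theta,\cos\theta)$, define

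$$f(ru_\theta)=r(1+w(\theta))\qquad(r\ge0,\ |\theta|\le\pi).$$

This function is Lipschitz, and it is differentiable outside the origin with $\nabla f(u_\theta)=(1+w(\theta))u_\theta+w'(\theta)u_\theta'$. It is therefore directed subdifferentiable at $0$, and Lemma 3.1 gives

$$\partial_Rf(0)=P_2(\vec\partial f(0))\cup N_2(\vec\partial f(0))\cup\nabla f(\mathcal S_1).$$

The set $\nabla f(\mathcal S_1)$ lies in countably many smooth curves, so it has area zero. Its closure contains

$$E=\{u_\theta+su_\theta'\mid\theta\in C,\ 0<s\le1\}.$$

This parametrization is injective and has Jacobian of absolute value $s$, so $E$ has positive area.

No point $v=u_\theta+su_\theta'$ of $E$ lies in the positive or the negative part. Otherwise $f-\langle v,\cdot\rangle$ would have constant sign and vanish at $u_\theta$, which forces $v=\nabla f(u_\theta)=u_\theta$. Hence $E_0=E\setminus\nabla f(\mathcal S_1)$ is a subset of $G_f(0)$ of positive area.

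For $n>2$ take $\tilde f(x)=f(x_1,x_2)+|x_3|+\dots+|x_n|$. All its iterated directional derivatives exist and share one Lipschitz constant, so $\tilde f$ is directed subdifferentiable at $0$. These derivatives are separable sums whose first term is either $f$ or a linear function with gradient in $\nabla f(\mathcal S_1)$. By Lemma 3.1,

$$\partial_R\tilde f(0)\subset\partial_Rf(0)\times\mathbb R^{n-2}.$$

Since $\partial_F\tilde f(u_\theta,0)=\{\nabla f(u_\theta)\}\times[-1,1]^{n-2}$, we conclude that $G_{\tilde f}(0)\supset E_0\times[-1,1]^{n-2}$.

## 5 Conclusions

In every dimension, the Mordukhovich subdifferential, superdifferential and symmetric subdifferential of a DS function at zero are the closures of explicit parts of its Rubinov subdifferential. For a fixed convex term, the closure in the symmetric formula can be omitted for every choice of the other term exactly when its subdifferential has no faces of dimensions $1,\dots,n-2$. This explains why the theorem of [4] is exact in the plane. Exactness still holds for almost all relative rotations in dimension three, and can fail for all of them from dimension four on.

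For an individual pair $(g,h)$, Proposition 3.5 gives a sufficient condition for (1). It is not necessary, as pairs of polytopes show, and we do not give a geometric classification of all pairs that satisfy (1).
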